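\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\el}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xitr}{\overline{\xi}_{tr}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
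\DeclareMathOperator{\diag}{diag}

\title{On the attainment of the tracial Haemers bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the infimum defining the tracial Haemers bound of Gao, Gribling and Li need not be attained. There is a graph whose tracial and complex fractional Haemers bounds both equal $3$, but which has no tracial subspace representation of value $3$ in any von Neumann algebra. The proof rests on a rigidity theorem. Suppose a group is generated by three subgroups, any two of which generate a finite group and are $1/10$-orthogonal. Then each of its representations by invertible operators affiliated with a tracial von Neumann algebra is similar to a unitary representation. No boundedness or integrability is assumed.

The same tools give a graph that has a tracial representation of value $3$ in a Connes-embeddable algebra, although its complex fractional Haemers bound exceeds $3$. This disproves the statement of Gao, Gribling and Li that such a representation cannot have matricial microstates. It also disproves the dimension-independent form of a lemma of Dykema and Paulsen on which that statement relies.
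\end{abstract}

\section{Introduction}

\subsection{Graph representations from nonlocal games}
A referee hands one vertex of a graph $G$ to Alice and one to Bob. Without communicating, each of them names a color. The colors must agree if the vertices are equal, and differ if the vertices are adjacent in the complement $\overline G$. A perfect strategy in the commuting-operator model amounts to one projective measurement per vertex in an algebra with a tracial state~\cite{PSS}. The projections $E_g$ belonging to a single color satisfy $E_gE_{g'}=0$ on the edges of $\overline G$. The tracial rank $\xitr(G)$ is the infimum of the $\lambda$ for which projections with this property can all have trace $1/\lambda$. Its restriction to matrices is the projective rank $\overline\xi_f(G)$~\cite{MR}.

The Haemers bound~\cite{Hae} on the Shannon capacity replaces orthogonality by linear independence. In its fractional version $\cH_f(G;\C)$~\cite{Bla,BC}, the subspace assigned to $g$ only has to intersect trivially the span of the subspaces assigned to its non-neighbors. Gao, Gribling and Li~\cite{GGL} transferred this condition to von Neumann algebras. The resulting tracial Haemers bound $\cH_{tr}$ is an upper bound on the commuting quantum Shannon capacity, and it satisfies
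\begin{equation}\label{eq:chain}
\alpha(G)\le\cH_{tr}(G)\le\cH_f(G;\C)\le\overline\xi_f(G),\qquad \cH_{tr}(G)\le\xitr(G).
\end{equation}

\subsection{Matrices and von Neumann algebras: motivation}
One reason to pass from matrices to von Neumann algebras is that limits then exist. Matrix strategies whose error tends to zero yield a perfect commuting strategy. In the same way, an ultraproduct of near-optimal solutions shows that the tracial rank is always attained. We ask whether the tracial Haemers bound is always attained too.

The ultraproduct argument breaks down, because subspaces with trivial intersection can coincide in the limit. This alone does not settle the question. A tracial subspace representation is allowed to have arbitrarily small angles, with any distribution, so it might absorb the degeneration.

There is also a question in the opposite direction: if a representation lives in a Connes-embeddable algebra, can matrices approach its value? A positive answer is stated in~\cite[Section~4.5]{GGL}. It builds on the corresponding argument for the tracial rank by Dykema and Paulsen~\cite{DP}.

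\subsection{Known and our results}
We answer both questions in the negative, using two graphs with independence number $3$:
\begin{center}
\begin{tabular}{c|cccl}
&$\cH_{tr}$&$\cH_f(\,\cdot\,;\C)$&$\xitr$&the infimum in $\cH_{tr}$ is\\ \hline
$G_1$&$3$&$3$&$>3$&not attained\\
$G_2$&$3$&$>3$&$3$&attained in a Connes-embeddable algebra
\end{tabular}
\end{center}

Our main result is the existence of $G_1$ (Theorem~\ref{thm:attain}). It comes from a finitely presented algebra whose relations can be satisfied by complex matrices up to arbitrarily small normalized rank. These relations cannot be satisfied exactly by operators affiliated with any tracial von Neumann algebra. To exclude such operators we prove a unitarization theorem (Theorem~\ref{thm:unit}). It applies to groups generated by three subgroups that pairwise generate finite groups and are $1/10$-orthogonal, and it makes no assumption on the size of the operators.

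The graph $G_2$ (Theorem~\ref{thm:embed}) contradicts the theorem of~\cite[Section~4.5]{GGL}, according to which a tracial projection representation of value below $\cH_f(G;\C)$ has no matricial microstates. The source of the error is~\cite[Lemma~3.12]{DP}, which perturbs almost orthogonal projections to orthogonal ones. Its proof bounds the join of several projections by their sum, and this fails for two distinct non-orthogonal lines. Corollary~\ref{cor:DP} shows that the lemma is false in the dimension-independent form that both papers use. Since Connes' embedding conjecture is false~\cite{JNVWY}, the bare implication that a separation refutes it remains formally true. We do not use~\cite{JNVWY}. The results of~\cite{GGL} outside its Section~4.5 do not depend on the lemma.

The unitarization argument belongs to the method of Garland~\cite{Gar} and \.Zuk~\cite{Zuk}, in the form developed by Dymara and Januszkiewicz~\cite{DJ} and by Ershov and Jaikin-Zapirain~\cite{EJ}. Our groups are of the kind studied in~\cite{EJ}. Wang~\cite{Wan} and Izeki and Nayatani~\cite{IN} used the method to find fixed points in nonpositively curved spaces. Their arguments start from a map of finite energy, which an arbitrary affiliated representation does not provide. A commutative precedent without integrability is the vanishing of real measurable cocycles for probability-preserving actions of Kazhdan groups, due to Schmidt~\cite{Sch} and Zimmer~\cite{Zim}.

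The closest work we know is the recent preprint~\cite{NLS} on groups that are not linear sofic. It studies approximate unitarization of matrix representations with small rank errors, using a unitarity defect built from the Cayley transform. We use a defect of the same kind. Our Proposition~\ref{prop:matrix} is an approximate statement of that type, and we claim no priority for it. Statements that tolerate small rank errors cannot prove Theorem~\ref{thm:attain}, since $G_1$ has approximate representations. The additional ingredient is Proposition~\ref{prop:step}, which controls the conjugating operators and makes them converge in measure.

Section~\ref{sec:pre} rewrites both Haemers bounds in terms of idempotents. Section~\ref{sec:unit} proves the unitarization theorem. Section~\ref{sec:encode} encodes group algebra relations in graphs, and Section~\ref{sec:graphs} constructs $G_1$ and $G_2$.

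\section{Preliminaries}\label{sec:pre}

\subsection{Notation for graphs and their representations}
Graphs are finite and simple. Algebras and their homomorphisms are unital, and $\cR^\times$ is the group of invertible elements of $\cR$.

A \emph{$(d,r)$-subspace representation} of $G$ consists of $r$-dimensional subspaces $L_g\subseteq\C^d$ with $L_g\cap\sum_{g'\in N_{\overline G}(g)}L_{g'}=\{0\}$ for all $g$. The infimum of $d/r$ is $\cH_f(G;\C)$.

\begin{definition}[\cite{GGL}]
A \emph{$\lambda$-tracial subspace representation} of $G$ consists of a von Neumann algebra $\cM$, a normal tracial state $\tau$, and projections $E_g\in\cM$ such that
\[
E_g\wedge\bigvee_{g'\in N_{\overline G}(g)}E_{g'}=0\quad\text{and}\quad\tau(E_g)=1/\lambda\qquad\text{for all }g\in V(G).
\]
The infimum of all such $\lambda$ is $\cH_{tr}(G)$.
\end{definition}

If moreover $E_gE_{g'}=0$ on the edges of $\overline G$, we speak of a \emph{$\lambda$-tracial representation}. The infimum over these is $\xitr(G)$, and it is attained, as noted above. Cutting by the support of $\tau$, which is central, preserves all the conditions. So from now on a \emph{tracial von Neumann algebra} $(\cM,\tau)$ carries a faithful normal tracial state. We write $\|x\|_2=\tau(x^*x)^{1/2}$.

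\subsection{Notation for affiliated operators}
The closed densely defined operators affiliated with $\cM$ form a $*$-algebra $\cU(\cM)$, in which every injective element is invertible. Let $\rk(x)$ be the trace of the range projection of $x$. The rank vanishes only at $0$, is subadditive, and is additive on orthogonal idempotents. It satisfies $\rk(x^*)=\rk(x)$ and $\rk(xy)\le\min\{\rk(x),\rk(y)\}$. Inversion preserves the rank distance $\rk(x-y)$. Truncating the positive part of the polar decomposition shows that $\cM^\times$ is dense in $\cU(\cM)^\times$ for this distance.

The sets
\[
\cV(\eta)=\{x+y:\ x\in\cM,\ \|x\|\le\eta,\ \rk(y)\le\eta\}
\]
are basic neighborhoods of $0$ for the \emph{measure topology}. This makes $\cU(\cM)$ a complete Hausdorff topological $*$-algebra~\cite{Nel}. A set is \emph{bounded in measure} if for every $\eta>0$ it lies within rank distance $\eta$ of a norm-bounded set. Sums and products of such sets are again bounded in measure.

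We use two standard inequalities. The first is the Golden--Thompson inequality $\tau(e^{x+y})\le\tau(e^xe^y)$ for self-adjoint $x,y\in\cM$~\cite{Rus}. The second says that if $a$, $b$ and $ayb$ are contractions, then
\begin{equation}\label{eq:snumbers}
\|ayb\|_2^2\le\tau\big(\min\{1,|y|^2\}\big).
\end{equation}
Indeed, the generalized singular numbers of $ayb$ are bounded both by $1$ and by those of $y$, and $\tau(F(|y|))$ is the integral of $F$ over the singular numbers of $y$ for continuous increasing $F$ with $F(0)=0$~\cite[Section~2]{FK}.

Fix a nonprincipal ultrafilter. A \emph{rank ultraproduct} is the quotient of $\prod_nM_{d_n}(\C)$ by the sequences whose normalized rank tends to $0$ along it. The limit of the normalized ranks is again denoted by $\rk$. By a \emph{rank algebra} we mean a rank ultraproduct or an algebra $\cU(\cM)$. Matrix algebras over a rank algebra are rank algebras of the same kind, with the rank normalized so that $\rk(1)=1$.

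\subsection{Representations by idempotents}
An \emph{idempotent representation} of $G$ in a rank algebra is a family of idempotents $P_g$ of rank $1/3$ with $P_gP_{g'}=P_{g'}P_g=0$ for $\{g,g'\}\in E(\overline G)$. By additivity of the rank, the idempotents on any triangle of $\overline G$ sum to $1$.

\begin{lemma}\label{lem:idem}
Let $G$ be a graph with $\alpha(G)\ge3$.
\begin{enumerate}[label=\upshape(\roman*)]
\item A $3$-tracial subspace representation in $\cM$ yields an idempotent representation in $\cU(\cM)$.
\item $\cH_f(G;\C)=3$ if and only if $G$ has an idempotent representation in a rank ultraproduct.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $F_g=1-\bigvee_{g'\in N_{\overline G}(g)}E_{g'}$. The operator $E_gF_gE_g$ is injective on the range of $E_g$, so it has an inverse $C_g$ in $E_g\cU(\cM)E_g$. Then $P_g=C_gF_g$ satisfies $E_gP_g=P_g$ and $P_gE_g=E_g$. Hence it is an idempotent of rank $\tau(E_g)$. For $g'\in N_{\overline G}(g)$ we have $P_gP_{g'}=C_gF_gE_{g'}P_{g'}=0$.

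(ii) If $\cH_f(G;\C)=3$, apply the same construction to subspace representations with $d_n/r_n\to3$. Conversely, lift the idempotents to $d\times d$ matrices $\widetilde P_g$, and put
\[
L_g=\ker(1-\widetilde P_g)\cap\bigcap_{g'\in N_{\overline G}(g)}\ker\widetilde P_{g'}.
\]
The common kernel of $(1-\widetilde P_g)\widetilde P_g$ and the $\widetilde P_{g'}\widetilde P_g$ has codimension $o(d)$, and $\widetilde P_g$ maps it into $L_g$. Thus $\dim L_g\ge d/3-o(d)$. The matrix $\widetilde P_g$ is the identity on $L_g$ and vanishes on $L_{g'}$ for $g'\in N_{\overline G}(g)$. Passing to subspaces of equal dimension gives $\cH_f(G;\C)\le3$, and \eqref{eq:chain} gives equality.
\end{proof}

\section{Unitarization of affiliated representations}\label{sec:unit}

\subsection{Definition and an example}
Following~\cite{EJ}, subgroups $H,H'$ are \emph{$\eps$-orthogonal} if the following holds in every unitary representation of $\langle H,H'\rangle$ without nonzero fixed vectors: if $\xi$ is $H$-fixed and $\xi'$ is $H'$-fixed, then $|\langle\xi,\xi'\rangle|\le\eps\|\xi\|\|\xi'\|$. Throughout this section $\{i,j,k\}=\{1,2,3\}$.

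\begin{definition}
A group $\Gamma$ is \emph{admissible} if it is generated by subgroups $H_1,H_2,H_3$ such that, for each $i$, the group $K_i=\langle H_j,H_k\rangle$ is finite and $H_j,H_k$ are $1/10$-orthogonal.
\end{definition}

\begin{proposition}\label{prop:group}
There are a finitely presented admissible group $\Gamma$ and an element $z\in\Gamma$ such that, for every $m\ge1$, some finite quotient $Q_m$ of $\Gamma$ sends $z$ to a central element of order $m$.
\end{proposition}
\begin{proof}
Let $q=101$. Let $R$ be the group algebra over $\F_q$ of the integer Heisenberg group, with generators $x,y$ and central commutator $c=xyx^{-1}y^{-1}$. Let $L\subseteq R$ be the span of $1,x^{\pm1},y^{\pm1}$. Write $\el_{ij}(a)$ for the elementary $3\times3$ matrices over $R$, and set
\[
H_1=\el_{12}(L),\qquad H_2=\el_{23}(L),\qquad H_3=\el_{31}(L).
\]
Since $[\el_{ij}(a),\el_{jk}(b)]=\el_{ik}(ab)$, each $K_i$ is finite and its commutators are central.

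By symmetry and the Cauchy--Schwarz inequality, it suffices to check orthogonality for $H_1,H_2$ in a nontrivial irreducible representation of $K_3$. If their images commute, the representation is one-dimensional and one of the two fixed spaces is zero. Otherwise there are $U$ in the image of $H_1$ and $U'$ in the image of $H_2$ whose commutator is a primitive $q$-th root of unity. For $H_1$-fixed $\xi$, the vectors $U'^s\xi$ with $0\le s<q$ lie in distinct eigenspaces of $U$. Their average has norm $\|\xi\|/\sqrt q$, and it has the same inner product as $\xi$ with any $H_2$-fixed vector. As $\sqrt q>10$, orthogonality follows.

Since $L$ contains $1$ and generates $R$, the commutator formula shows that the $H_i$ generate the group $EL_3(R)$ generated by all elementary matrices. By Whitehead's lemma, $\diag(a,a^{-1})$ is a product of elementary matrices for each unit $a$. We have
\[
\diag(c,1)=\diag(x,x^{-1})\diag(y,y^{-1})\diag((yx)^{-1},yx),
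\]
and using this in each diagonal position gives $cI_3\in EL_3(R)$. Reducing the Heisenberg group modulo $m$ gives a finite quotient $Q_m$ in which $cI_3$ is central of order $m$.

Finally, let $\Gamma$ be presented by the generating set $K_1\cup K_2\cup K_3$ and the three multiplication tables. It maps onto $EL_3(R)$, so the $K_i$ embed in it and it is admissible. Let $z$ be any preimage of $cI_3$.
\end{proof}

\subsection{Two inequalities for the unitarity defect}
For $T\in\cU(\cM)^\times$ define
\[
u(T)=(T^*T-1)(T^*T+1)^{-1},\qquad\delta(T)=\|u(T)\|_2 .
\]
Then $u(T)$ is a self-adjoint contraction, and it vanishes exactly when $T$ is unitary. For unitaries $U,U'$ we have $u(UTU')=U'^*u(T)U'$. If $T=W|T|$ is the polar decomposition, then
\begin{equation}\label{eq:inverse}
u(T^{-1})=-Wu(T)W^*,\qquad\delta(T^{-1})=\delta(T)=\delta(|T|).
\end{equation}
The difference $u(T)-u(T')$ has norm at most $2$ and rank at most $2\rk(T-T')$. Therefore
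\begin{equation}\label{eq:rankcont}
\|u(T)-u(T')\|_2\le3\sqrt{\rk(T-T')}.
\end{equation}
Chebyshev's inequality for $u(T)$ at the level $\sqrt{\delta(T)}$ gives
\begin{equation}\label{eq:small}
|T|^{\pm1}\in1+\cV\big(2\sqrt{\delta(T)}\big).
\end{equation}
By \eqref{eq:rankcont}, it suffices to prove the next two lemmas for operators in $\cM^\times$.

\begin{lemma}\label{lem:triangle}
Let $S_1,S_2,S_3\in\cU(\cM)^\times$ and $u_{ij}=u(S_jS_i^{-1})$. Then
\[
\tau(u_{12}u_{13})+\tau(u_{21}u_{23})+\tau(u_{31}u_{32})\ge\frac1{10}\sum_{i\ne j}\|u_{ij}\|_2^2 .
\]
\end{lemma}
\begin{proof}
Put $y_{ij}=|S_jS_i^{-1}|^2$ and $X=\sum_iS_i^*S_i$. Then $(1+y_{ij}+y_{ik})^{-1}=S_iX^{-1}S_i^*$, so the traces of these three operators sum to $1$.

Fix $i$. Left multiplication by $y_{ij}$ and right multiplication by $y_{ik}$ commute on $L^2(\cM)$. Their joint spectral measure $\nu$ at the vector $1$ is a probability measure satisfying $\int F(a)F'(b)\,d\nu=\tau(F(y_{ij})F'(y_{ik}))$ for continuous functions $F,F'$. The Golden--Thompson inequality gives
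\[
\tau\big((1+y_{ij}+y_{ik})^{-1}\big)=\int_0^\infty e^{-t}\tau\big(e^{-t(y_{ij}+y_{ik})}\big)\,dt\le\int\frac{d\nu(a,b)}{1+a+b}.
\]
Integrating the scalar inequality of Lemma~\ref{lem:scalar} against $\nu$, we obtain
\[
36\,\tau\big((1+y_{ij}+y_{ik})^{-1}\big)\le12-8\tau(u_{ij}+u_{ik})+10\tau(u_{ij}u_{ik})-\|u_{ij}\|_2^2-\|u_{ik}\|_2^2 .
\]
Now sum over $i$. The constants cancel, and the linear terms cancel by \eqref{eq:inverse}.
\end{proof}

\begin{lemma}\label{lem:lip}
For $B,p,q\in\cU(\cM)^\times$ with $p,q$ positive, $\|u(pBq)-u(B)\|_2\le5(\delta(p)+\delta(q))$.
\end{lemma}
\begin{proof}
We work in $M_2(\cM)$ with the trace $\mathrm{Tr}\otimes\tau$. Let $\Pi$ and $\Pi'$ be the projections onto the graphs of $B$ and $pBq$. They have equal trace, so $\|\Pi-\Pi'\|_2^2=2\|(1-\Pi')\Pi\|_2^2$. The operator $D=\diag(q^{-1},p)$ maps the first graph onto the second. Hence $(1-\Pi')\Pi=(1-\Pi')(1-D)\Pi$.

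For $a>0$ we have $\min\{1,|1-a|\}\le\frac53\,|a^2-1|/(a^2+1)$, as one checks separately for $a\le2$ and $a\ge2$. So \eqref{eq:snumbers} gives
\[
\|\Pi-\Pi'\|_2^2\le\tfrac{50}9\big(\delta(p)^2+\delta(q)^2\big).
\]
The upper left entries of $\Pi$ and $\Pi'$ are $(1-u(B))/2$ and $(1-u(pBq))/2$. The claim follows since $200/9<25$.
\end{proof}

\subsection{Frames and their improvement}
Fix an admissible group $\Gamma$. Each $K_i$ can be unitarized separately, and the following notion measures how far the three choices are from agreeing.

\begin{definition}
A \emph{frame} consists of unitary representations $\pi_i$ of $K_i$ in $\cM$ and operators $S_i\in\cU(\cM)^\times$, for $i=1,2,3$. We write
\[
\rho_i=S_i^{-1}\pi_iS_i,\qquad T_{ij}=S_jS_i^{-1},\qquad u_{ij}=u(T_{ij}).
\]
The \emph{error} of the frame is the maximum of $\rk(\rho_i(h)-\rho_j(h))$ over all $i,j,k$ and $h\in H_k$. Its \emph{distortion} is $\Delta=(\sum_{i\ne j}\|u_{ij}\|_2^2)^{1/2}$.
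\end{definition}

Let $\cN_i$ be the commutant of $\pi_i(K_i)$ in $\cM$. Averaging over conjugation by $\pi_i(K_i)$ gives the conditional expectation $\EE_i$ onto $\cN_i$. Put $\nabla_i=\EE_i(u_{ij}+u_{ik})$.

\begin{lemma}\label{lem:garland}
A frame with error $\eps$ satisfies $\Delta^2\le5\sum_i\|\nabla_i\|_2^2+360\sqrt\eps$.
\end{lemma}
\begin{proof}
For $h\in H_k$, the operator $\pi_j(h)^*T_{ij}\pi_i(h)$ is within rank distance $\eps$ of $T_{ij}$. By \eqref{eq:rankcont}, $u_{ij}$ is within $3\sqrt\eps$ in $2$-norm of its average under conjugation by $\pi_i(H_k)$. The same holds for $u_{ik}$ and $\pi_i(H_j)$. Apply the orthogonality of $H_j$ and $H_k$ to the components of these averages in $L^2(\cM)\ominus L^2(\cN_i)$. This gives
\begin{align*}
\tau(u_{ij}u_{ik})&\le\tau\big(\EE_i(u_{ij})\EE_i(u_{ik})\big)+\tfrac1{10}\|u_{ij}\|_2\|u_{ik}\|_2+6\sqrt\eps\\
&\le\tfrac14\|\nabla_i\|_2^2+\tfrac1{20}\big(\|u_{ij}\|_2^2+\|u_{ik}\|_2^2\big)+6\sqrt\eps .
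\end{align*}
Sum over $i$ and compare with Lemma~\ref{lem:triangle}.
\end{proof}

Given $B_i\in\cN_i^\times$, we \emph{rescale} a frame by replacing $S_i$ with $B_iS_i$. This changes neither $\rho_i$ nor the error. Quantities of the rescaled frame carry a prime, so that $T'_{ij}=B_jT_{ij}B_i^{-1}$. We choose the $B_i$ by decreasing an energy that includes a penalty on their size. Up to a constant, each term is the S-divergence studied in~\cite{Sra}.

\begin{lemma}\label{lem:critical}
For every frame, $\mu\in[0,1]$ and $\eta>0$, there are positive $B_i\in\cN_i^\times$ such that
\[
\sum_i\|\nabla_i'-\mu\,u(B_i)\|_2^2\le\eta^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:rankcont}, a change of small rank in the $S_i$ changes $\nabla_i'$ little in $2$-norm, uniformly in the $B_i$. So we may assume $S_i\in\cM^\times$. For $T\in\cM^\times$ let
\[
\ell(T)=\tau\big(\log(|T|+|T|^{-1})\big)=\tau\big(\log(1+T^*T)\big)-\tfrac12\tau\big(\log T^*T\big).
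\]
This function is smooth, and $\ell(T)=\ell(T^{-1})\ge0$. Recall that $\frac d{dt}\tau(\log y)=\tau(y^{-1}\dot y)$. It follows that the derivative of $\ell$ at $T$ in the direction $Tx$, for self-adjoint $x$, is $\tau(u(T)x)$.

On $\prod_i\cN_i^\times$ consider
\[
\Psi=\sum_{i<j}\ell(T'_{ij})+\mu\sum_i\ell(B_i^{-1}),\qquad Y_i=\nabla'_i+\mu\,u(B_i^{-1})\in\cN_i .
\]
Solve $\dot B_i=Y_iB_i$ with $B_i(0)=1$. Since $\|Y_i\|\le3$, we have $\|B_i(t)^{\pm1}\|\le e^{3t}$. The vector field is norm-Lipschitz on sets where these norms are bounded, so the solution exists for all $t\ge0$. The derivative of $B_i^{-1}$ is $-B_i^{-1}Y_i$, and therefore $\dot\Psi=-\sum_i\|Y_i\|_2^2$. As $\Psi\ge0$, at some time $\sum_i\|Y_i\|_2^2\le\eta^2$.

Multiplying $B_i$ on the left by a unitary of $\cN_i$ conjugates $Y_i$ and leaves $Y_j,Y_k$ unchanged. We may thus replace each $B_i$ by $|B_i|$, and then $u(B_i^{-1})=-u(B_i)$.
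\end{proof}

The penalty lets us bound the rescaling by the distortion that it removes.

\begin{proposition}\label{prop:step}
A frame with error $0$ can be rescaled by positive $B_i\in\cN_i^\times$ so that $\Delta'\le\Delta/2$ and $\delta(B_i)\le10\Delta$ for all $i$.
\end{proposition}
\begin{proof}
If $\Delta=0$, take $B_i=1$. Otherwise apply Lemma~\ref{lem:critical} with $\mu=1/100$ and $\eta=\mu\Delta$. Put $v_i=u(B_i)$, and define $x\ge0$ by $\sum_i\|v_i\|_2^2=x^2\Delta^2$. Lemma~\ref{lem:garland} gives
\begin{equation}\label{eq:newdist}
\Delta'\le\sqrt5\,\mu(x+1)\Delta .
\end{equation}
Pairing $\nabla_i'-\mu v_i$ with $v_i\in\cN_i$ and summing over $i$ gives
\begin{equation}\label{eq:pair}
\mu(x^2-x)\Delta^2\le\sum_i\tau(\nabla'_iv_i)=\sum_{i<j}\big(\tau(u'_{ij}v_i)+\tau(u'_{ji}v_j)\big).
\end{equation}

Fix $i<j$, and write $T_{ij}=W|T_{ij}|$ and $T'_{ij}=W'|T'_{ij}|$. By \eqref{eq:inverse}, the corresponding summand equals $\tau\big(u'_{ij}(v_i-W'^*v_jW')\big)$. Taking adjoints in $T'_{ij}B_i=B_jT_{ij}$ gives
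\[
|T_{ij}|^{-1}B_i|T'_{ij}|=W^*B_jW'.
\]
The value of $u$ on the right-hand side is $W'^*v_jW'$. Hence Lemma~\ref{lem:lip} yields
\[
\|v_i-W'^*v_jW'\|_2\le5\big(\|u_{ij}\|_2+\|u'_{ij}\|_2\big).
\]
By the Cauchy--Schwarz inequality, the right-hand side of \eqref{eq:pair} is at most $\frac52\Delta'(\Delta+\Delta')$. Substituting \eqref{eq:newdist} and dividing by $\mu\Delta^2$, we find
\[
x^2-x\le6(x+1)+\tfrac18(x+1)^2 .
\]
This forces $x\le10$, and then \eqref{eq:newdist} gives $\Delta'\le\Delta/2$.
\end{proof}

\subsection{Exact and approximate unitarization}

\begin{theorem}\label{thm:unit}
Let $\Gamma$ be an admissible group and $(\cM,\tau)$ a tracial von Neumann algebra. For every homomorphism $\rho:\Gamma\to\cU(\cM)^\times$ there is $S\in\cU(\cM)^\times$ such that $S\rho(\gamma)S^{-1}$ is unitary for all $\gamma\in\Gamma$.
\end{theorem}
\begin{proof}
Let $S_i=(\sum_{h\in K_i}\rho(h)^*\rho(h))^{1/2}$. Then $\pi_i=S_i\rho S_i^{-1}$ is unitary on $K_i$, so we have a frame with error $0$. Apply Proposition~\ref{prop:step} repeatedly. Let $B_{i,n}$ be the rescalings at step $n$, and put $C_{i,n}=B_{i,n}\cdots B_{i,1}$. The distortion after $n$ steps and the numbers $\delta(B_{i,n})$ are $O(2^{-n})$.

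By \eqref{eq:small}, $B_{i,n}^{\pm1}\in1+\cV(\eta_n)$ for a summable sequence $(\eta_n)$. A finite product of elements of sets $1+\cV(\eta_s)$ lies in $1+\cV(e^{\sum_s\eta_s}-1)$. Hence $C_{i,n}C_{i,m}^{-1}$ and its inverse tend to $1$ in measure as $n\ge m\to\infty$. It follows that $(C_{i,n})_n$ and $(C_{i,n}^{-1})_n$ are bounded in measure. They are then Cauchy, because
\[
C_{i,n}-C_{i,m}=(C_{i,n}C_{i,m}^{-1}-1)C_{i,m},\qquad C_{i,n}^{-1}-C_{i,m}^{-1}=C_{i,m}^{-1}(C_{i,m}C_{i,n}^{-1}-1).
\]
So $C_{i,n}$ converges to an invertible $C_i\in\cU(\cM)$ that commutes with $\pi_i(K_i)$.

The distortions tend to $0$. By \eqref{eq:small} and continuity of the algebra operations, $U_i=C_1S_1(C_iS_i)^{-1}$ is therefore unitary. With $S=C_1S_1$ we get $S\rho(h)S^{-1}=U_i\pi_i(h)U_i^*$ for $h\in K_i$. The groups $K_i$ generate $\Gamma$, which finishes the proof.
\end{proof}

For rank ultraproducts we need a weaker conclusion, which does not use the penalty (compare~\cite{NLS}).

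\begin{proposition}\label{prop:matrix}
Let $\Gamma$ be admissible, $\cR$ a rank ultraproduct, and $\rho:\Gamma\to\cR^\times$ a homomorphism. Then $\rho(\gamma)-\lambda$ is invertible for all $\gamma\in\Gamma$ and all $\lambda\in\C$ with $|\lambda|>1$.
\end{proposition}
\begin{proof}
All limits are taken along the ultrafilter. Lift the $\rho(h)$, for $h\in K_i$, to $d\times d$ matrices $a_h$ with $a_1=1$. The common kernel of the matrices $a_ha_{h'}-a_{hh'}$ has codimension $o(d)$. It is invariant under every $a_h$, and $h\mapsto a_h$ is a representation on it. Extend this representation trivially on a complement. We obtain representations $\rho_i$ of $K_i$ that lift $\rho|_{K_i}$.

Unitarizing each $\rho_i$ gives frames in $M_d(\C)$ with error $o(1)$. By Lemma~\ref{lem:critical} with $\mu=0$ and Lemma~\ref{lem:garland}, we may rescale them to have distortion $o(1)$. For $h\in K_i$, \eqref{eq:small} shows that $S_1\rho_i(h)S_1^{-1}=T_{i1}\pi_i(h)T_{i1}^{-1}$ is a unitary plus an element of $\cV(o(1))$. This property passes to products of fixed length.

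Thus a lift of $\rho(\gamma)$ is similar to a matrix within rank distance $o(1)$ of one with norm at most $1+o(1)$. After subtracting $\lambda$, the latter matrix is invertible. So $\rho(\gamma)-\lambda$ has an invertible lift.
\end{proof}

\section{Graphs from group algebra relations}\label{sec:encode}
Let $\Lambda$ be a finitely presented group. Fix an expression with eight terms
\[
\beta=1\pm\gamma_1\pm\dots\pm\gamma_7\in\Z[\Lambda],\qquad\gamma_1,\dots,\gamma_7\in\Lambda,
\]
where repetitions are allowed. Let $\beta^*$ be obtained by inverting each $\gamma_s$. Suppose that $A=\Q[\Lambda]/(\beta,\beta^*)$ is nonzero. We encode $A$ in a graph. The construction combines three known devices: the prism gadget of Ji~\cite{Ji} (see also~\cite{Har}), the Mermin--Peres square~\cite{Mer,Per}, and von Staudt's coordinatization.

Choose words for the $\gamma_s$. Let $\Omega\subseteq A^\times$ be the finite set obtained by closing, under negation and inversion, the images of $1$, of the generators, and of all prefixes of these words and of the relators.

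Index the matrix units $\sE_{ij}$ of $M_8(\Q)$ by $i,j\in\F_2^3$. For $a,b\in\F_2^3$ let $X^a=\sum_i\sE_{i+a,i}$ and $Z^b=\sum_i(-1)^{b\cdot i}\sE_{ii}$. The set
\[
\cP=\{\pm X^aZ^b:\ a\cdot b=0\}
\]
consists of symmetric involutions. Call $D\in M_8(A)$ a \emph{gauge} if it is diagonal with entries in $\Omega$. A \emph{context} is a $\Q$-subalgebra of $M_8(A)$ generated by $D\mathcal SD^{-1}$, where $D$ is a gauge and $\mathcal S\subseteq\cP$ is a commuting set. There are finitely many contexts, and each is a finite product of copies of $\Q$.

\begin{definition}
The vertices of $G(\Lambda,\beta)$ are the triples $(e_1,e_2,e_3)$ of orthogonal idempotents, possibly zero, that sum to $1$ and lie in a common context. Two triples $e,e'$ are adjacent in the complement of $G(\Lambda,\beta)$, written $e\perp e'$, if $e_se'_s=e'_se_s=0$ for $s=1,2,3$.
\end{definition}

The triples $(1,0,0)$, $(0,1,0)$ and $(0,0,1)$ show that $\alpha(G(\Lambda,\beta))\ge3$.

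\begin{proposition}\label{prop:encode}
Let $G=G(\Lambda,\beta)$ and let $\cR$ be a rank algebra.
\begin{enumerate}[label=\upshape(\roman*)]
\item A homomorphism $\pi:A\to\cR$, applied entrywise, gives the idempotent representation $(e_1,e_2,e_3)\mapsto\diag(\pi(e_1),\pi(e_2),\pi(e_3))$ of $G$ in $M_{24}(\cR)$.
\item If $G$ has an idempotent representation in $\cR$, then there are a homomorphism $\rho:\Lambda\to\cR^\times$ and a nonzero idempotent $f\in\cR$ with $\rho(\beta)f=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) follows from the definition of $G$ and additivity of the rank. For (ii), let $P$ be an idempotent representation. We proceed in three steps.

\emph{Step 1: homomorphisms on contexts.} Let $c_1,c_2,c_3$ be the values of $P$ on $(1,0,0)$, $(0,1,0)$, $(0,0,1)$. For an idempotent $e$ in a context, put $\bar e=1-e$, $p=P(e,\bar e,0)$ and $p'=P(\bar e,0,e)$. Then $p$ is orthogonal to $p'$ and $c_3$, and $p'$ is orthogonal to $c_2$. Since triangles sum to $1$,
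\[
P(\bar e,e,0)=c_1+c_2-p,\qquad P(e,0,\bar e)=c_1+c_3-p'.
\]
These two idempotents are orthogonal as well. Expanding their two products gives
\[
c_1=pc_1+c_1p',\qquad c_1=c_1p+p'c_1 .
\]
Multiply the first identity by $p$ on the right and the second by $p$ on the left. We get $c_1p=pc_1p=pc_1$. So $p$ commutes with $c_1$, and then so does $p'$. Therefore
\[
\phi(e):=c_1P(e,\bar e,0)=c_1P(e,0,\bar e)
\]
is an idempotent of $c_1\cR c_1$, and $\phi(\bar e)=c_1-\phi(e)$. If $e,e'$ are orthogonal idempotents, possibly from different contexts, then $(e,\bar e,0)\perp(e',0,\bar e')$. Thus
\begin{equation}\label{eq:orth}
ee'=e'e=0\quad\Longrightarrow\quad\phi(e)\phi(e')=0 .
\end{equation}

For a vertex $v=(e_1,e_2,e_3)$, put $\theta=c_1-\sum_s\phi(e_s)$. By \eqref{eq:orth}, $\phi(\bar e_s)\theta=\theta$ for each $s$. Since $v\perp(\bar e_1,e_1,0)$, we have $P(v)\theta=P(v)\phi(\bar e_1)\theta=0$. The same holds for the two cyclic shifts of $v$. These three vertices form a triangle of $\overline G$, so $\theta=0$. Hence $\phi$ is additive on orthogonal idempotents within a context, and it extends to a homomorphism from each context to $c_1\cR c_1$. The extensions agree on shared involutions, since these have the form $1-2e$.

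\emph{Step 2: homomorphisms on matrix algebras.} Fix a gauge $D$. The map $\phi_D(Y)=\phi(DYD^{-1})$ on $\cP$ preserves signs and products of commuting elements. Let $X_s,Z_s$ correspond to the standard basis vectors of $\F_2^3$, and let $x_s,z_s$ be their images. For $s\ne t$, consider the identity
\[
(X_sX_t)(Z_sZ_t)=-(X_sZ_t)(Z_sX_t).
\]
Every product in it is a product of two commuting elements of $\cP$. Applying $\phi_D$ and cancelling $x_sz_s$ gives $x_tz_t=-z_tx_t$.

The involutions $x_s,z_s$ thus satisfy the Pauli relations, and they define a homomorphism $\Phi_D:M_8(\Q)\to c_1\cR c_1$. It agrees with $\phi_D$ on all $X^a$ and $Z^b$, and hence on $\cP$. So $\Phi_D(e)=\phi(DeD^{-1})$ for every idempotent $e$ in an algebra generated by a commuting subset of $\cP$. This applies to
\[
\sE_{ii},\qquad J=\tfrac18\sum_{i,j}\sE_{ij}=\tfrac18\sum_aX^a,\qquad\tfrac12(\sE_{ii}\pm\sE_{ij}\pm\sE_{ji}+\sE_{jj})\quad(i\ne j).
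\]
For the last of these, use $X^{i+j}$ and the $Z^b$ with $b\cdot(i+j)=0$.

\emph{Step 3: comparing gauges.} The idempotents $f_i=\Phi_D(\sE_{ii})=\phi(\sE_{ii})$ do not depend on $D$. Put $f=f_0$, and use the matrix units $\Phi_1(\sE_{ij})$ to identify $c_1\cR c_1$ with $M_8(f\cR f)$. As $c_1\ne0$, we have $f\ne0$.

For $w\in\Omega$ and $i\ne j$, let $\rho_{ij}(w)\in f\cR f$ be twice the $(i,j)$ entry of
\[
\phi\big(\tfrac12(\sE_{ii}+w\sE_{ij}+w^{-1}\sE_{ji}+\sE_{jj})\big).
\]
Step 2 shows that $\rho_{ij}(\pm1)=\pm f$. It also shows that if $D=\diag(d_i)$ and $d_id_j^{-1}=w$, then $\Phi_D(\sE_{ij})$ has $\rho_{ij}(w)$ in position $(i,j)$ and zeros elsewhere. For distinct $i,j,k$, choose $(d_i,d_j,d_k)=(ww',w',1)$. Then
\[
\rho_{ij}(w)\rho_{jk}(w')=\rho_{ik}(ww')\qquad\text{whenever }w,w',ww'\in\Omega .
\]
Taking $w=1$ or $w'=1$ shows that $\rho_{ij}$ is a single map $\rho_0$, independent of $i$ and $j$. By the choice of $\Omega$, it determines a homomorphism $\rho_0:\Lambda\to(f\cR f)^\times$.

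Finally, let the entries of $D$ be the eight signed terms of $\beta$, with $d_0=1$. Since $\beta=\beta^*=0$ in $A$, we have $JDJ=JD^{-1}J=0$. So $J$ and $DJD^{-1}$ are orthogonal, and \eqref{eq:orth} gives $\Phi_1(J)\Phi_D(J)=0$. The $(0,0)$ entry of this product is $\rho_0(\beta)/64$. Therefore $\rho(\gamma)=\rho_0(\gamma)+1-f$ has the required properties.
\end{proof}

\section{Comparing matrix and tracial representations}\label{sec:graphs}
In this section $\Gamma$, $z$ and $Q_m$ are as in Proposition~\ref{prop:group}.

\subsection{A graph for which the infimum is not attained}

\begin{theorem}\label{thm:attain}
There is a graph $G_1$ with $\alpha(G_1)=\cH_{tr}(G_1)=\cH_f(G_1;\C)=3$ that has no $3$-tracial subspace representation. In particular, $\xitr(G_1)>3$.
\end{theorem}
\begin{proof}
Adjoin a generator $t$ to $\Gamma$, write $\kappa=tzt^{-1}z^{-1}$, and set
\[
\Lambda=\langle\Gamma,t\mid\kappa z=z\kappa\rangle,\qquad\beta=6-\kappa-\kappa^{-1}.
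\]
Writing $6$ as a sum of ones, $\beta$ has eight terms, and $\beta^*=\beta$. Let $\lambda=3+2\sqrt2$, so that $\lambda+\lambda^{-1}=6$.

In the regular representation of $Q_m$, the element $z$ permutes the basis in cycles $\xi_0\mapsto\xi_1\mapsto\dots\mapsto\xi_{m-1}\mapsto\xi_0$. On each cycle define $t\xi_s=\lambda^s\xi_s$. Then $tzt^{-1}-\lambda z$ has normalized rank at most $1/m$. In the rank ultraproduct we thus have $\kappa=\lambda$, and we obtain a homomorphism from $A=\Q[\Lambda]/(\beta)$. In particular $A\ne0$. Put $G_1=G(\Lambda,\beta)$. Proposition~\ref{prop:encode}(i) and Lemma~\ref{lem:idem}(ii) give $\cH_f(G_1;\C)=3$. The other equalities follow from \eqref{eq:chain}.

Suppose that $G_1$ has a $3$-tracial subspace representation in $\cM$. By Lemma~\ref{lem:idem}(i) and Proposition~\ref{prop:encode}(ii), there are $\rho:\Lambda\to\cU(\cM)^\times$ and $f\ne0$ with $(\rho(\kappa)+\rho(\kappa)^{-1})f=6f$. Since $\kappa^n+\kappa^{-n}$ is a polynomial in $\kappa+\kappa^{-1}$,
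\begin{equation}\label{eq:growth}
\big(\rho(\kappa)^n+\rho(\kappa)^{-n}\big)f=(\lambda^n+\lambda^{-n})f\qquad\text{for all }n\ge1.
\end{equation}
By Theorem~\ref{thm:unit}, $\rho(z)$ is similar to a unitary, so its integer powers are bounded in measure. In $\Lambda$ we have $\kappa^n=tz^nt^{-1}z^{-n}$ for all $n\in\Z$. Hence the left-hand side of \eqref{eq:growth} is bounded in measure. Dividing by $\lambda^n+\lambda^{-n}$ and letting $n\to\infty$ gives $f=0$, a contradiction.

The last assertion holds because the tracial rank is attained.
\end{proof}

The proof also gives a statement that does not mention graphs.

\begin{corollary}
There is a finitely presented $\Q$-algebra that has a homomorphism to a rank ultraproduct of complex matrix algebras, but no homomorphism to $\cU(\cM)$ for any tracial von Neumann algebra $\cM$.
\end{corollary}
\begin{proof}
Take the algebra $A$ above. A homomorphism to $\cU(\cM)$ would give \eqref{eq:growth} with $f=1$, and the same contradiction follows.
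\end{proof}

\subsection{A separation in a Connes-embeddable algebra}
For the second graph we prescribe a scalar value for $z$. Varying a central character of a rigid group is a familiar source of tracial algebras, see for example~\cite{NPS}. We choose a value on the unit circle that has a Galois conjugate off the circle.

\begin{theorem}\label{thm:embed}
There is a graph $G_2$ with
\[
\alpha(G_2)=\cH_{tr}(G_2)=\xitr(G_2)=3<\cH_f(G_2;\C)
\]
that has a $3$-tracial representation in a tracial ultraproduct of matrix algebras.
\end{theorem}
\begin{proof}
The roots of $F(x)=x^4-2x^3-2x+1$ are the solutions of $x+x^{-1}=1\pm\sqrt3$. They include a non-real number $\omega$ of modulus $1$ and a real number $\lambda>1$. The field $\Q(\omega)$ properly contains $\Q(\sqrt3)$, so $F$ is irreducible. Let $\Lambda=\Gamma$ and
\[
\beta=F(z)=1-z-z-z^3-z^3+z^4+1-1 .
\]
Note that $\beta^*=z^{-4}\beta$.

Choose $m$-th roots of unity $\omega_m\to\omega$. Since $z$ is central of order $m$ in $Q_m$, its $\omega_m$-eigenspace in the regular representation is a nonzero unitary representation of $\Gamma$. In the tracial ultraproduct $\cM$ of the corresponding matrix algebras, $z$ acts as $\omega$. This gives a homomorphism $\pi:A\to\cM$ that sends $\Gamma$ to unitaries. In particular $A\ne0$, and we put $G_2=G(\Gamma,\beta)$.

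Gauges are sent to unitaries, so every element of a context is sent to a self-adjoint operator. Hence the idempotents of Proposition~\ref{prop:encode}(i) are projections of trace $1/3$ in $M_{24}(\cM)$. This algebra is again a tracial ultraproduct of matrix algebras. Together with \eqref{eq:chain}, this proves everything except the strict inequality.

Suppose that $\cH_f(G_2;\C)=3$. Lemma~\ref{lem:idem}(ii) and Proposition~\ref{prop:encode}(ii) give a rank ultraproduct $\cR$ and a homomorphism $\rho:\Gamma\to\cR^\times$ for which $F(\rho(z))$ is not invertible. So $\rho(z)-\zeta$ is not invertible for some root $\zeta$ of $F$. Choose a field automorphism $\sigma$ of $\C$ with $\sigma(\zeta)=\lambda$. Applied entrywise, $\sigma$ preserves the rank of matrices, so it induces a ring automorphism of $\cR$. Then $\sigma(\rho(z))-\lambda$ is not invertible. This contradicts Proposition~\ref{prop:matrix} for $\sigma\circ\rho$.
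\end{proof}

Let $E_g$ be the projections just constructed. With $F_g=E_g$ they form a $3$-tracial projection representation in the sense of~\cite{GGL}, and they have matricial microstates because they lie in a tracial ultraproduct of matrix algebras. This is the counterexample announced in the introduction. The two theorems together also show that $\xitr$ and $\cH_f(\,\cdot\,;\C)$ are incomparable, which was left undecided in~\cite{GGL}.

Recall that $\chi_{qa}$ is the least number of colors for which a limit of finite-dimensional quantum strategies wins the coloring game with certainty.

\begin{corollary}\label{cor:DP}
We have $\chi_{qa}(\overline{G_2})=3<\overline\xi_f(G_2)$. Moreover, there is $\eps>0$ with the following property. For every $\eta>0$, some matrix algebra contains projections $E_g$, for $g\in V(G_2)$, such that
\begin{enumerate}[label=\upshape(\roman*)]
\item $\tr(E_g)=1/3$ for all $g$ and $\tr(E_gE_{g'})<\eta$ on the edges of $\overline{G_2}$, where $\tr$ is the normalized trace;
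\item no projections $\widetilde E_g$ with $\|\widetilde E_g-E_g\|_2\le\eps$ satisfy $\widetilde E_g\widetilde E_{g'}=0$ on all edges of $\overline{G_2}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Each triple $(\pi(e_1),\pi(e_2),\pi(e_3))$ is a projective measurement in $M_8(\cM)$, so it lifts to projective measurements in matrix algebras. With maximally entangled states, these lifts give $3$-coloring strategies whose error tends to $0$. A triangle requires three colors, so $\chi_{qa}(\overline{G_2})=3$. The strict inequality follows from Theorem~\ref{thm:embed} and \eqref{eq:chain}.

Let $E_g$ be the direct sum of the three lifted projections at the vertex $g$. For a suitable index of the ultraproduct, (i) holds. Projections $\widetilde E_g$ as in (ii) would have trace at least $1/3-\eps$, which would give $1/\cH_f(G_2;\C)\ge1/3-\eps$. So any positive $\eps<1/3-1/\cH_f(G_2;\C)$ works.
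\end{proof}

Thus the tolerance in~\cite[Lemma~3.12]{DP} cannot be chosen independently of the matrix size. The corollary also answers a question from the introduction of~\cite{DP}: the projective rank is not a lower bound on $\chi_{qa}$.

We leave two questions open. We do not know whether a representation in the hyperfinite $\mathrm{II}_1$ factor can have value below $\cH_f(G;\C)$. Nor do we know whether $\cH_{tr}$ admits a computable convergent sequence of lower bounds.

\appendix

\section{The scalar inequality in Lemma~\ref{lem:triangle}}

\begin{lemma}\label{lem:scalar}
Let $a,b>0$, and put $u=(a-1)/(a+1)$ and $v=(b-1)/(b+1)$. Then
\[
\frac{36}{1+a+b}\le12-8(u+v)+10uv-u^2-v^2 .
\]
\end{lemma}
\begin{proof}
Let $s=u+v$ and $p=uv$. Since $u,v\in(-1,1)$, we have $|s|<2$ and $|s|-1\le p\le s^2/4$. Also $1+a+b=(3-s-p)/(1-s+p)$, with positive numerator and denominator. So the claim is that
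\[
(12-8s+12p-s^2)(3-s-p)-36(1-s+p)=-12p^2+(s^2-4s-12)p+5s^2+s^3
\]
is nonnegative. This expression is concave in $p$, so it suffices to check the endpoints. At $p=s^2/4$ it equals $s^2(4-s^2)/2$. At $p=|s|-1$ it equals $2s(2-s)(4-s)$ if $s\ge0$, and $-4s(s+2)$ if $s\le0$. All three values are nonnegative.
\end{proof}

\end{document}
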